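\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\kb}{k_{\rm B}}
\newcommand{\dd}{\mathrm d}
\newcommand{\x}{\mathbf x}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\F}{\mathbf F}
\newcommand{\av}{\mathbf a}
\newcommand{\mv}{\mathbf m}
\newcommand{\yh}{\widehat{\mathbf y}}
\newcommand{\eps}{\boldsymbol\epsilon}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Dkl}{D_{\rm KL}}
\newcommand{\Wass}{\mathcal W_2}
\newcommand{\II}{\mathcal I}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bfseries Thermodynamic cost of moving information\\ in overdamped physical neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
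\maketitle

\begin{abstract}
Does the energy needed to evaluate a neural network scale with its width or with its number of weights? Tkachenko has argued that about $\kb T$ per dimension of a layer suffices, in an overdamped model that allows all-to-all couplings between layers. We determine how this changes when the couplings are local. First, consider an isothermal overdamped system in which each layer acts on the next through a Lipschitz signal of gain at most $G$. Carrying $I$ nats across $r$ initially uninformed layers in time $\tau$ dissipates at least $\kb T\,Ir^2\tau_0/(2G\tau)$, where $\tau_0$ is the relaxation time of one coupling. The bound holds at every speed, allows nonlinear, clocked and nonreciprocal forces, and is optimal within a factor of four. Second, consider a Gaussian random dense layer with $N$ weights, evaluated to a fixed relative error by a lattice machine with such couplings, bounded memory density and one entry point per input. The product of dissipation and time is at least of order $N^{3/2}$ in two dimensions and $N^{7/6}$ in three. Passive linear networks attain both orders once $\tau$ exceeds a constant multiple of the diffusion time across the device. For these machines a cost of order $\kb T$ per dimension is therefore achievable, but only at that diffusion time or slower.
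\end{abstract}

Computation need not dissipate energy if it is carried out slowly enough \citep{bennett}, so the relevant limit for analogue hardware is the dissipation at a given speed. Tkachenko \citep{tkachenko} studied this limit by turning a feedforward network into an elastic Hamiltonian with overdamped dynamics. He bounded the work of inference by the Wasserstein distance between thermal states. At a fixed activation pattern he deduced a second bound, proportional to the squared depth times a Kullback--Leibler divergence. His conclusion is that a layer of width $d$ costs about $d\,\kb T$ at its fastest useful speed, although it contains $d^2$ weights.

Two questions determine how far that conclusion extends. The first is whether the depth-squared bound survives when neurons switch between activation patterns, or when the machine is helped by clocks and amplifiers. The second concerns the couplings. The Hamiltonian of Ref.~\citep{tkachenko} connects $d$ neurons to $d$ others through elements that have no size, friction or noise of their own, and the cost of realizing them is explicitly left out. In a real device the weights occupy space, and signals must travel to meet them.

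Earlier work addresses parts of this problem. Optimal-transport bounds \citep{aurell,nakazato,vanvu} measure displacement in configuration space, without regard to which coordinates interact. Dissipation has been related to the precision or the information of a communication channel \citep{lahiri,tasnim,freitas}, and the information flow between two subsystems has been bounded by entropy production and a Fisher information \citep{matsumoto}. Bryant and Machta \citep{bryant} computed distance-dependent costs for several specific cellular channels. In the theory of circuits, Thompson \citep{thompson} derived lower bounds from layout, and Grover \citep{grover} postulated an energy proportional to bits times distance. We know of no previous derivation of a finite-time cost proportional to information times squared distance for nonlinear, driven media.

We prove such a law and use it to answer both questions. It extends the depth-squared bound to nonlinear networks, where that bound can exceed the Wasserstein bound by a factor proportional to the depth. Combined with a bound on how much a region of space can know about the weights, it gives a lower bound for a dense layer that does not depend on the algorithm or the layout. We then construct networks of the type considered in Ref.~\citep{tkachenko} that match it up to a constant factor. All proofs are given in Methods.

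\section*{Results}

\subsection*{The cost of carrying information}

Let $\Omega$ denote the data given to a machine, such as its input and its weights. The data are random but fixed during a run. The coordinates obey
\begin{equation}
\dd\x=\mu\,\F_\Omega(\x,t)\,\dd t+\sqrt{2\mu\kb T}\,\dd\mathbf w ,\qquad 0\le t\le\tau ,
\label{eq:langevin}
\end{equation}
with mobility $\mu$ and standard Brownian motion $\mathbf w$. Write $\rho_t$ for the density of $\x(t)$ given $\Omega$. The local mean velocity and the entropy production are \citep{seifert}
\begin{equation}
\vv=\mu\left(\F_\Omega-\kb T\,\nabla\ln\rho_t\right),
\qquad
\Sigma=\frac{1}{\mu\kb T}\int_0^\tau\avg{\|\vv\|^2}\dd t ,
\label{eq:ep}
\end{equation}
where brackets average over both noise and data. The dissipation is $\kb T\Sigma$. Throughout we assume that $\Sigma$, $\int\langle\|\F\|^2\rangle\dd t$, and the initial second moment and entropy are finite. Information is measured in nats.

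Select disjoint blocks of coordinates $\x_0,\ldots,\x_r$, and put $\x_{\ge n}=(\x_n,\ldots,\x_r)$. We assume that the force on each block after the first has the form
\begin{equation}
\F_n=\mathbf g_n(\x_{\ge n},t)+B_n(\x_{\ge n},t)\,\av_n(\x_{n-1}),
\qquad \|B_n\|\le\kappa,\qquad \operatorname{Lip}(\av_n)\le G .
\label{eq:chain}
\end{equation}
Thus block $n-1$ emits a vector signal $\av_n$ with gain at most $G$, and block $n$ converts it into a force with stiffness at most $\kappa$ in operator norm. The associated time is $\tau_0=(\mu\kappa)^{-1}$. The blocks and signals may have any dimension. There is no restriction on $\mathbf g_n$, on the force acting on $\x_0$, or on the forces acting on coordinates outside the blocks. In particular, the machine may be multistable, externally clocked or nonreciprocal.

\begin{theorem}\label{thm:transport}
Let $S$ and $C$ be functions of the data. Suppose Eq.~\eqref{eq:chain} holds for $n=1,\ldots,r$, with $\mathbf g_n,B_n,\av_n$ depending on the data only through $C$. Put $I_n(t)=I(S;\x_{\ge n}(t)\,|\,C)$. Then, for every $\tau>0$,
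\begin{equation}
\Sigma\;\ge\;\frac{r^2\tau_0}{2G\tau}\left(\sqrt{I_r(\tau)}-\sqrt{I_0(0)}\right)_+^2 .
\label{eq:main}
\end{equation}
This remains true if $\Sigma$ counts only the velocity components in the blocks $\x_0,\ldots,\x_r$.
\end{theorem}

Here $S$ is the message and $C$ is what the medium is allowed to know in advance. If the blocks start with no information about $S$, each delivered nat costs at least $\kb T r^2\tau_0/(2G\tau)$.

The proof makes depth continuous. An observer at a depth $z$ between $n-1$ and $n$ sees $\x_{\ge n}$ exactly, together with a copy of the signal $\av_n$ that becomes noisier as $z$ approaches $n$. Let $\II(z,t)$ be this observer's information about $S$. The same Fisher information controls how fast $\II$ can grow in time and how steeply it falls with depth. Eliminating it gives
\begin{equation}
\partial_t\II\;\le\;w\,\sqrt{-2\,\partial_z\II},
\qquad
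\int_0^r w^2\,\dd z\le \frac{G}{\tau_0}\,\dot\Sigma .
\label{eq:local}
\end{equation}
One may read $-\partial_z\II$ as a density of information along the chain and $\partial_t\II$ as its current. Equation~\eqref{eq:local} then bounds the Benamou--Brenier action \citep{benamou} of the forward motion of this density by the entropy production.

\subsection*{Inference in nonlinear networks}

The Hamiltonian of Ref.~\citep{tkachenko} is
\begin{equation}
\mathcal H=\frac\kappa2\sum_{n=1}^L\|\x_n-\phi_n(\x_{n-1})\|^2,
\qquad \phi_n(\x)=f_n(W_n\x+\mathbf b_n),\qquad \x_0=\uu .
\label{eq:H}
\end{equation}
In equilibrium the residuals $\eps_n=\x_n-\phi_n(\x_{n-1})$ are independent Gaussians, so the free energy does not depend on $\uu$. For a run that starts in equilibrium, the mean work therefore satisfies $E_{\rm inf}\ge\kb T\Sigma$. The forces have the form of Eq.~\eqref{eq:chain}, with signal $\phi_n$.

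\begin{corollary}\label{cor:network}
Suppose all the layer maps in Eq.~\eqref{eq:H} are $G$-Lipschitz. Start in equilibrium and move the input along any piecewise smooth path of duration $\tau$. If $\rho^{(m)}_t$ is the actual distribution of layer $m$, then
\begin{equation}
E_{\rm inf}\;\ge\;\frac{\kb T\tau_0}{2G\tau}\,\max_{1\le m\le L}\,(m-1)^2\,
\Dkl\!\left(\rho^{(m)}_\tau\,\middle\|\,\rho^{(m)}_0\right).
\label{eq:KL}
\end{equation}
\end{corollary}

The corresponding bound of Ref.~\citep{tkachenko} has $2m^2$ in place of $(m-1)^2/(2G)$, and applies to a Gaussian mean shift between thermal states. Equation~\eqref{eq:KL} needs neither linearization nor equilibrium at the end of the run. Its numerical constant can be improved by at most a factor of four. Indeed, shifting the input of a chain of $L$ identity neurons by $\Delta$ at constant speed costs at most $\kappa L\Delta^2\tau_0/\tau$, while the output divergence tends to $\kappa\Delta^2/(2L\kb T)$ as $\tau\to\infty$. Since the corollary follows from Theorem~\ref{thm:transport} with the same constant, the same holds for that theorem.

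For nonlinear networks, Eq.~\eqref{eq:KL} cannot be obtained by relaxing the Wasserstein bound $E_{\rm inf}\ge\kappa\tau_0\Wass^2/\tau$. In Methods we give a chain of $L$ saturating neurons with $G=2$ and two inputs whose thermal states obey
\begin{equation}
\kappa\Wass^2\le64\,\kb T\,L\ln L ,
\qquad\text{although}\qquad
E_{\rm inf}\,\frac{\tau}{\tau_0}\ge\frac{\kb T}{8}(L-1)^2\ln\frac L4
\label{eq:gap}
\end{equation}
for every input protocol that reverses the sign of the output with probability at least one half. The Wasserstein bound then falls short by a factor of order $L$, however slowly the input is moved.

\subsection*{A dense layer in physical space}

We now ask for the cheapest way to compute $W\uu$, where $W$ is a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries and $\uu$ is an independent standard Gaussian vector. There are $N=d^2$ weights, and $\langle\|W\uu\|^2\rangle=d$. An output $\yh$ has \emph{error $\delta$} if
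\begin{equation}
\avg{\|\yh-W\uu\|^2}\le\delta\,d .
\label{eq:error}
\end{equation}
Any fixed $\delta<1$ is a nontrivial requirement.

A \emph{lattice machine} consists of finitely many cells at sites of $\mathbb Z^D$, with $D=2$ or $3$. Cell $i$ has finitely many coordinates $\x_i$ and a setting $\theta_i$, which is an arbitrary function of $W$. The dynamics is Eq.~\eqref{eq:langevin} with $\Omega=(W,\uu)$, subject to three conditions.

\paragraph{Local couplings.} The force on cell $i$ is
\begin{equation}
\F_i=\mathbf g_i(\x_i,t)+\sum_{j\sim i}B_{ij}(\x_i,t)\,\av_{ij}(\x_j),
\qquad\|B_{ij}\|\le\kappa,\qquad\operatorname{Lip}(\av_{ij})\le G,
\label{eq:lattice}
\end{equation}
where the sum runs over nearest neighbours. The functions $B_{ij},\av_{ij}$ depend on the data only through $\theta_i,\theta_j$. The internal force $\mathbf g_i$ is arbitrary, and depends on the data only through $\theta_i$ and the inputs that enter at $i$.

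\paragraph{Terminals.} Each component of $\uu$ enters at one cell. Each component of $\yh$ is a function of the coordinates of one cell at time $\tau$. These cells are chosen in advance and may lie anywhere in the machine. The input is independent of $(W,\x(0))$.

\paragraph{Memory density $b$.} For every cube $Q$ of side at least $\ln d$, containing $|Q|$ lattice sites,
\begin{equation}
I\big(W;\,\theta_Q,\x_Q(0)\big)\le b\,|Q| .
\label{eq:memory}
\end{equation}
This prevents the whole matrix from being stored in a few cells, whether in their settings or in the digits of their initial coordinates.

\medskip
The size of the machine is not restricted, and preparing it is free. The weights may be factorized, encoded or replicated in any way, and the computation may be analogue or digital.

\begin{theorem}\label{thm:lower}
Fix $D\in\{2,3\}$, $\delta\in(0,1)$ and $b,G>0$. For all sufficiently large $d$ and every $\tau>0$, a lattice machine with error $\delta$ satisfies
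\begin{equation}
\Sigma\;\ge\;\frac{c_\delta}{G\,b^{2/D}}\;d\,N^{2/D}\,\frac{\tau_0}{\tau},
\label{eq:lower}
\end{equation}
where $c_\delta>0$ depends only on $\delta$.
\end{theorem}

The argument examines cubes whose side is a small multiple of $(N/b)^{1/D}$. If few inputs enter near a cube, its outputs need information about distant inputs. Only a bounded number of cubes can be near many inputs, and these hold too few of the weights to compute much of the answer. In total, of order $d$ nats must travel a distance of order $(N/b)^{1/D}$, and Theorem~\ref{thm:transport} gives the cost.

\subsection*{Networks that attain the bound}

The optimal order is reached without clocks, nonlinearity or nonreciprocal forces.

\begin{theorem}\label{thm:upper}
Fix $D\in\{2,3\}$ and $\delta\in(0,1)$. There are constants $b_\delta,c'_\delta$ such that, for all sufficiently large $d$, some linear network of the form of Eq.~\eqref{eq:H} is a lattice machine with $G=2$, memory density $b_\delta$, and bounded fan-in, fan-out and number of neurons per cell, and has the following property. Start it in equilibrium at zero input and ramp the input linearly to $\uu$ in a time $\tau\ge c'_\delta N^{2/D}\tau_0$. Then the output has error $\delta$, and
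\begin{equation}
\kb T\Sigma\;\le\;E_{\rm inf}\;\le\;c'_\delta\,\kb T\,d\,N^{2/D}\,\frac{\tau_0}{\tau}.
\label{eq:upper}
\end{equation}
\end{theorem}

In two dimensions a crossbar suffices. In three dimensions we divide the matrix recursively into blocks, send the inputs down a tree, and collect partial sums along a second tree. The signal amplitude must vary from level to level. Where an input has been split into $q$ copies, each copy is scaled by $q^{-1/4}$, and each of the $q$ partial sums of an output is scaled by $q^{1/4}$. With this choice the friction and the noise contributed by a level are both proportional to its wire length times $\sqrt q$, and the sum over levels is dominated by the longest wires.

\section*{Discussion}

Theorems~\ref{thm:lower} and \ref{thm:upper} determine the least dissipation of a dense layer, up to a constant factor, for every duration above a constant multiple of the diffusion time $N^{2/D}\tau_0$. Table~\ref{tab:summary} compares the result with a single all-to-all layer of Eq.~\eqref{eq:H}.

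\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline\hline
 & All-to-all & Lattice, $D=3$ & Lattice, $D=2$\\
\hline
Least $\Sigma\,\tau/\tau_0$ & $O(N^{1/2})$ & $\Theta(N^{7/6})$ & $\Theta(N^{3/2})$\\
Least $\tau/\tau_0$ with dissipation $O(d\,\kb T)$ & $O(1)$ & $\Theta(N^{2/3})$ & $\Theta(N)$\\
\hline\hline
\end{tabular}
\caption{\textbf{Cost of a Gaussian dense layer with $N=d^2$ weights.} The error $\delta<1$, the gain $G\ge2$ and the memory density $b\ge b_\delta$ are fixed.}
\label{tab:summary}
\end{table}

The estimate of order $\kb T$ per dimension \citep{tkachenko} survives when every synapse and every wire is made of noisy, frictional elements. The time needed to reach it, however, is set by the number of weights, and the product of dissipation and time grows faster than that number. For example, a planar machine run in a time of order $\sqrt N\,\tau_0$, one relaxation time per row of a crossbar, must dissipate at least of order $\kb T$ per weight. At that speed it has no scaling advantage over the Landauer count for irreversible digital arithmetic.

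The results have definite limits. They concern overdamped motion at a single temperature, with couplings of the form of Eqs.~\eqref{eq:chain} and \eqref{eq:lattice}. They do not constrain signals carried by weakly damped waves, as in optical proposals \citep{hamerly}, or machines whose inputs are broadcast by external hardware that is left out of the accounting. The constants in Theorems~\ref{thm:lower} and \ref{thm:upper} are far apart, so these theorems give scaling laws and should not be used as device budgets. The lower bound also holds for durations shorter than the diffusion time, but we do not know whether a clocked machine can attain it there.

\section*{Methods}

We use units in which $\kb T=\kappa=\mu=1$, so that $\tau_0=1$. Differential entropy is written $h$, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection*{Proof of the information-transport bound}

We use two standard facts.

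The first is the chain rule for entropy \citep[Theorems 8.3.1 and 10.4.6, Corollary 2.4.10, Section 10.1.2]{ags}. Let $p_t$ be a weakly continuous curve of densities with finite second moments that solves $\partial_tp+\nabla\cdot(p\mathbf V)=0$. If $\mathbf V$ and $\nabla\ln p$ are square integrable against $p_t\,\dd t$, then $h(p_t)$ is absolutely continuous, with derivative $-\int p\,\mathbf V\cdot\nabla\ln p$. Our finiteness assumptions give these conditions for $\rho_t$, since $\nabla\ln\rho=\F-\vv$. By Jensen's inequality they pass to mixtures and marginals. In particular, $I_0(t)$ is bounded on $[0,\tau]$.

The second is de Bruijn's identity \citep[Theorem 17.7.2]{cover}. Adding independent Gaussian noise of variance $\eta$ per coordinate to a vector with finite second moment gives an entropy whose $\eta$-derivative is half the Fisher information. The combination of these two facts with Cauchy--Schwarz is in the spirit of Otto and Villani \citep{otto}, and a related Cauchy--Schwarz estimate for information flow appears in Ref.~\citep{matsumoto}.

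\paragraph{One interface.} Rescale $\av_n$ and $B_n$ reciprocally so that $\operatorname{Lip}(\av_n)\le\sqrt G$ and $\|B_n\|\le\sqrt G$. Put $\sigma_n(t)=\langle\|\vv_n\|^2\rangle$ and $\sigma=\sum_{n=0}^r\sigma_n$. Fix $n\ge1$ and $\eta>0$. With $\boldsymbol\xi$ an independent standard Gaussian vector, define
\begin{equation}
X=\x_{\ge n}(t),\qquad Y=\av_n(\x_{n-1}(t))+\sqrt\eta\,\boldsymbol\xi,
\qquad \II=I(S;X,Y\,|\,C).
\end{equation}
By data processing, $I_n\le\II\le I_{n-1}$. Let $p$ and $\bar p$ be the densities of $(X,Y)$ given $(S,C)$ and given $C$, respectively, and put
\[
\psi=\ln(p/\bar p),\qquad J=\avg{\|\nabla_Y\psi\|^2}.
\]

The signal $\av_n$ does not depend on $X$. Differentiating the integral that defines $p$ therefore gives
\begin{equation}
\nabla_X\ln p=\avg{\F_{\ge n}-\vv_{\ge n}\,|\,X,Y,S,C},
\qquad
\nabla_Y\ln p=\eta^{-1}\avg{\av_n-Y\,|\,X,Y,S,C}.
\label{eq:scores}
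\end{equation}
The same formulas hold for $\bar p$ with $S$ omitted. Hence all these scores are square integrable, and $\nabla_Y\ln\bar p$ is a conditional expectation of $\nabla_Y\ln p$. De Bruijn's identity, applied conditionally on $X$, yields
\begin{equation}
\partial_\eta\II=\tfrac12\avg{\|\nabla_Y\ln\bar p\|^2}-\tfrac12\avg{\|\nabla_Y\ln p\|^2}=-\tfrac12J .
\label{eq:debruijn}
\end{equation}

Both densities obey continuity equations in time. Their velocities are the respective conditional expectations of $(\vv_{\ge n},\av_n'\vv_{n-1})$, where the Jacobian $\av_n'$ exists almost everywhere. This follows by testing the continuity equation for $\rho$ against Gaussian averages of smooth functions of $(X,Y)$, which are Lipschitz in $\x$. The chain rule gives, for almost every $t$,
\begin{equation}
\partial_t\II=\avg{\vv_{\ge n}\cdot\nabla_X\psi}+\avg{\av_n'\vv_{n-1}\cdot\nabla_Y\psi}.
\label{eq:dt}
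\end{equation}

To treat the first term, introduce
\[
\Pi f=\avg{f\,|\,X,Y,S,C}-\avg{f\,|\,X,Y,C}.
\]
This is an orthogonal projection in $L^2$, and it annihilates functions of $(X,Y,C)$. Equation~\eqref{eq:scores} says that $\nabla_Y\psi=\eta^{-1}\Pi\av_n$ and $\nabla_X\psi=\Pi\F_{\ge n}-\Pi\vv_{\ge n}$. By Eq.~\eqref{eq:chain}, $\mathbf g_n$, $B_n$ and the forces on all later blocks are functions of $(X,C)$. Consequently
\[
\Pi\F_{\ge n}=(\eta B_n\nabla_Y\psi,\,0,\ldots,0).
\]
Substituting in Eq.~\eqref{eq:dt} and using Cauchy--Schwarz,
\begin{equation}
\begin{split}
\partial_t\II&=\avg{\left(\av_n'\vv_{n-1}+\eta B_n^T\vv_n\right)\cdot\nabla_Y\psi}-\avg{\|\Pi\vv_{\ge n}\|^2}\\
&\le\sqrt G\left(\sqrt{\sigma_{n-1}}+\eta\sqrt{\sigma_n}\right)\sqrt J .
\end{split}
\label{eq:interface}
\end{equation}

\paragraph{Joining the interfaces.} Put $s=\eta/(1+\eta)$ and $z=n-1+s$. This defines $\II(z,t)$ for noninteger $z\in(0,r)$. It is nonnegative and nonincreasing in $z$, by Eq.~\eqref{eq:debruijn} and $I_n\le\II\le I_{n-1}$. Since $\partial_\eta=(1-s)^2\partial_z$, Eqs.~\eqref{eq:debruijn} and \eqref{eq:interface} give the first part of Eq.~\eqref{eq:local}, with
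\[
w=\sqrt G\left[(1-s)\sqrt{\sigma_{n-1}}+s\sqrt{\sigma_n}\right].
\]
By convexity, $\int_0^rw^2\dd z\le\frac G2\sum_{n=1}^r(\sigma_{n-1}+\sigma_n)\le G\sigma$, which is the second part.

Define $\Phi(t)=\int_0^rz\,\II(z,t)\,\dd z$. Any jumps of $\II$ at integers are downward, so integration by parts gives $\int_0^rz^2(-\partial_z\II)\,\dd z\le2\Phi$. Integrate Eq.~\eqref{eq:local} in time, multiply by $z$, integrate in $z$ and apply Cauchy--Schwarz. The result is
\begin{equation}
\Phi(t)\le\Phi(0)+2\int_0^t\sqrt{G\,\sigma(t')\,\Phi(t')}\,\dd t' .
\end{equation}
Let $\Psi(t)$ be the right-hand side plus a positive constant. Then $\dot\Psi\le2\sqrt{G\sigma\Psi}$. Integrating and letting the constant tend to zero,
\begin{equation}
\sqrt{\Phi(\tau)}-\sqrt{\Phi(0)}\le\int_0^\tau\sqrt{G\sigma}\,\dd t\le\left(G\tau\int_0^\tau\sigma\,\dd t\right)^{1/2}.
\end{equation}
Finally, $\Phi(\tau)\ge r^2I_r(\tau)/2$ and $\Phi(0)\le r^2I_0(0)/2$. This proves Theorem~\ref{thm:transport}.

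\subsection*{Nonlinear networks and the saturating chain}

For Eq.~\eqref{eq:H}, the force on layer $n$ is
\[
\phi_n(\x_{n-1})-\x_n+\phi_{n+1}'(\x_n)^T\left[\x_{n+1}-\phi_{n+1}(\x_n)\right],
\]
with the last term absent for $n=L$. For $m\ge2$ take the blocks $\x_1,\ldots,\x_{m-1},(\x_m,\ldots,\x_L)$. They satisfy Eq.~\eqref{eq:chain} with $r=m-1$ and trivial $C$, because the input acts only on the first block.

Let $S=1$ with probability $\pi$ and $S=0$ otherwise. Run the given protocol if $S=1$, and leave the input unchanged if $S=0$. The mean entropy production is at most $\pi E_{\rm inf}$, the initial information is zero, and
\[
I(S;\x_m(\tau))\ge\pi\,\Dkl\!\left(\rho^{(m)}_\tau\,\middle\|\,\pi\rho^{(m)}_\tau+(1-\pi)\rho^{(m)}_0\right).
\]
Apply Theorem~\ref{thm:transport}, divide by $\pi$ and let $\pi\to0$. Lower semicontinuity of the divergence gives Corollary~\ref{cor:network}.

For Eq.~\eqref{eq:gap}, take $L>4$ scalar layers with
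\[
\phi_n(x)=\max\{-\lambda,\min\{\lambda,2x\}\},\qquad\lambda=4\sqrt{\ln L},
\]
and switch the input from $-\lambda$ to $\lambda$. Couple the two thermal states by giving them the same residuals. Corresponding coordinates then differ by at most $2\lambda$, so $\Wass^2\le4\lambda^2L=64L\ln L$.

At input $-\lambda$, if every residual is at most $\lambda/2$, induction gives $x_n\le-\lambda/2$ for all $n$. Thus initially $\Pr(x_L>0)\le Le^{-\lambda^2/8}=1/L$. If this probability is at least $1/2$ at time $\tau$, data processing bounds the output divergence below by $\frac12\ln L-\ln2$. Corollary~\ref{cor:network} with $G=2$ completes the proof.

\subsection*{Proof of the lower bound for a dense layer}

The use of nested cubes follows the partition arguments of circuit theory \citep{thompson,grover}. We also need one estimate. If $S$ is a standard Gaussian vector and $O$ is any observation, then
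\begin{equation}
\avg{\|\avg{S\,|\,O}\|^2}\le2I(S;O).
\label{eq:mean}
\end{equation}
Indeed, the variational formula for relative entropy, with a linear test function, shows that a distribution with mean $\mv$ has divergence at least $\|\mv\|^2/2$ from the standard Gaussian. Apply this to each posterior and average.

\paragraph{Cubes and shells.} Put
\[
\gamma=\frac{1-\delta}{2},\qquad
r=\left\lfloor\frac19\left(\frac{\gamma^2d^2}{72\,b}\right)^{1/D}\right\rfloor,
\]
so that $r\ge\max\{2,\ln d\}$ for large $d$. Tile the lattice with cubes $Q$ of side $r$, and let $Q^+$ be the concentric cube of side $3r$. Every site belongs to exactly $3^D$ enlarged cubes.

For a given $Q$, let block $n$ consist of the cells at sup-norm distance $r-n$ from $Q$. Block $r$ is $Q$ itself, and the blocks together make up $Q^+$. A site outside a cube has at most one neighbour inside it, so the concatenation of the signals from block $n-1$ to block $n$ is $G$-Lipschitz. A site inside has at most $D$ neighbours outside, so the combined matrix $B_n$ has norm at most $\sqrt D\le2$. Equation~\eqref{eq:chain} therefore holds with gain $2G$, provided $C$ contains the settings in $Q^+$ and the inputs that enter there.

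Write $I_{\rm i}=I(S;\x_{Q^+}(0)|C)$ and $I_{\rm f}=I(S;\x_Q(\tau)|C)$. Since $(\sqrt x-\sqrt y)_+^2\ge x/2-y$, Theorem~\ref{thm:transport} bounds the entropy production in $Q^+$ by
\begin{equation}
\tau\,\Sigma_{Q^+}\ge\frac{r^2}{4G}\left(\tfrac12I_{\rm f}-I_{\rm i}\right).
\label{eq:cube}
\end{equation}
The left-hand side does not depend on $S$ or $C$, so we may choose them separately for each cube. Let $o_Q$ be the number of outputs read in $Q$, and let $e_Q$ be the sum of their mean squared errors. Then $\sum_Qo_Q=d$ and $\sum_Qe_Q\le\delta d$.

\paragraph{Cubes near few inputs.} Suppose at most $\gamma d$ inputs enter in $Q^+$. Let $C$ consist of $W$ and these inputs, and let $S$ be the vector of the remaining inputs. Given $C$, the vector $S$ is standard Gaussian and independent of $\x(0)$, so $I_{\rm i}=0$.

Let $W'$ be the submatrix of $W$ whose rows are read in $Q$ and whose columns belong to $S$. Put $\mv=\avg{S\,|\,C,\x_Q(\tau)}$. The conditional mean minimizes squared error, so
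\[
e_Q\ge\avg{\|W'(S-\mv)\|^2}=\avg{\|W'\|_F^2}-\avg{\|W'\mv\|^2}.
\]
The first term on the right is at least $(1-\gamma)o_Q$. On the event $\|W\|\le3$ we have $\|W'\mv\|^2\le9\|\mv\|^2$. For every $W$, Jensen's inequality gives $\langle\|W'\mv\|^2\,|\,W\rangle\le\|W'\|_F^2$. Using Eq.~\eqref{eq:mean} conditionally on $C$,
\begin{equation}
\tfrac12I_{\rm f}-I_{\rm i}\ge\frac{(1-\gamma)o_Q-e_Q-t_Q}{36},
\qquad t_Q=\avg{\|W'\|_F^2\,\mathbf 1_{\|W\|>3}}.
\label{eq:light}
\end{equation}
The probability that $\|W\|>3$ is exponentially small in $d$ \citep[Corollary 7.3.3]{vershynin}. Different cubes use disjoint rows, so the sum of these $t_Q$ is at most $\langle\|W\|_F^2\mathbf 1_{\|W\|>3}\rangle$, which tends to zero.

\paragraph{Cubes near many inputs.} At most $3^D/\gamma$ cubes remain. For each, let $W_Q$ consist of the rows read in $Q$, and choose
\[
C=(\uu,\theta_{Q^+}),\qquad S=\sqrt d\,W_Q\uu/\|\uu\| .
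\]
The vector $S$ is standard Gaussian and independent of $\uu$.

Let $\mathcal M=(\theta_{Q^+},\x_{Q^+}(0))$. For any orthonormal basis $\mathbf e_1,\ldots,\mathbf e_d$, the vectors $W\mathbf e_k$ are independent. Hence
\[
\sum_{k=1}^dI(W\mathbf e_k;\mathcal M)\le I(W;\mathcal M)\le b(3r)^D .
\]
Average over a uniformly random basis. Since $\uu/\|\uu\|$ is uniform on the sphere and $\uu$ is independent of $(W,\mathcal M)$, we obtain
\begin{equation}
I(S;\theta_{Q^+}|\uu)+I_{\rm i}=I(S;\mathcal M|\uu)\le b(3r)^D/d .
\label{eq:direction}
\end{equation}

The required output is $\|\uu\|S/\sqrt d$. With $O=(C,\x_Q(\tau))$, optimality of the conditional mean and Eq.~\eqref{eq:mean} give
\[
e_Q\ge o_Q-\avg{\frac{\|\uu\|^2}{d}\,\|\avg{S\,|\,O}\|^2}\ge o_Q-18\,I(S;O)-t_Q,
\]
where now $t_Q=o_Q\langle(\|\uu\|^2/d)\,\mathbf 1_{\|\uu\|^2>9d}\rangle$. The sum of these $t_Q$ also tends to zero. Because $I(S;O)=I(S;\theta_{Q^+}|\uu)+I_{\rm f}$, Eq.~\eqref{eq:direction} implies
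\begin{equation}
\tfrac12I_{\rm f}-I_{\rm i}\ge\frac{o_Q-e_Q-t_Q}{36}-\frac{b(3r)^D}{d}.
\label{eq:heavy}
\end{equation}

\paragraph{Summation.} Insert Eqs.~\eqref{eq:light} and \eqref{eq:heavy} into Eq.~\eqref{eq:cube}, and sum over the cubes that contain outputs. Since $1-\gamma-\delta=\gamma$,
\[
3^D\tau\Sigma\ge\frac{r^2}{4G}\left[\frac{\gamma d-o(1)}{36}-\frac{b(9r)^D}{\gamma d}\right].
\]
By the choice of $r$, the last fraction is at most $\gamma d/72$. The bracket is therefore at least $\gamma d/100$ for large $d$. Substituting the value of $r$ proves Theorem~\ref{thm:lower}.

\subsection*{Construction of the optimal networks}

\paragraph{Rounding.} Round each $\sqrt d\,W_{ij}$ toward zero onto a finite symmetric grid containing zero, and call the resulting matrix $\Wt$. A grid depending only on $\delta$ ensures $\langle\|\Wt-W\|_F^2\rangle\le\delta d/4$. The rounded entries are independent, centred and dominated in magnitude by the Gaussian ones. The norm bound for sub-Gaussian matrices \citep[Theorem 4.4.5]{vershynin} therefore gives an absolute constant $k_0$ such that
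\[
\omega=1+\|\Wt\|^2\qquad\text{satisfies}\qquad\avg{\omega}\le\avg{\omega^2}\le k_0 .
\]

\paragraph{Work and error of a linear network.} For a linear network without biases, $\mathcal H=\frac12\|\eps\|^2$ with $\eps=A(\x-\x^*(\uu))$. Here $A$ is invertible and the feedforward state $\x^*$ is linear in $\uu$. In each construction the input is encoded with an amplitude $\alpha$, and $\yh$ is the last layer divided by $\alpha$. We will have $\yh=\Wt\uu+R\eps$ for a matrix $R$ with $d$ rows, and
\begin{equation}
\avg{\|\x^*\|^2\,|\,W}\le\alpha^2\Lambda\,\omega\,d,
\qquad
\|R\|^2\le\alpha^{-2}\Lambda\,\omega,
\qquad \Lambda=O(d^{2/D}).
\label{eq:design}
\end{equation}
We first show that these estimates give the work and error claimed in Theorem~\ref{thm:upper}.

Put $M=A^TA$ and $\x^*=\x^*(\uu)$. During the ramp the state remains Gaussian with covariance $M^{-1}$. Its mean starts at zero and obeys
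\[
\dot\mv=M\left(\frac t\tau\x^*-\mv\right),
\qquad\text{so}\qquad
\dot\mv=\frac1\tau\left(1-e^{-Mt}\right)\x^* .
\]
The mean power is $\x^*\cdot\dot\mv/\tau$, so the work is at most $\|\x^*\|^2/\tau$. The work also equals $\int\|\dot\mv\|^2\dd t+\frac12\|\bar\eps\|^2$, where $\bar\eps$ is the mean final residual. Thus $\|\bar\eps\|^2\le2\|\x^*\|^2/\tau$. The residuals have unit covariance, so the thermal average of $\|R\eps\|^2$ is at most $\|R\|^2(d+\|\bar\eps\|^2)$. It follows that
\[
\avg{\|\yh-W\uu\|^2}\le\frac{\delta d}{2}+2k_0d\left(\frac{\Lambda}{\alpha^2}+\frac{2\Lambda^2}{\tau}\right).
\]
Take $\alpha^2=8k_0\Lambda/\delta$. For $\tau\ge16k_0\Lambda^2/\delta$ the output has error $\delta$, and
\[
E_{\rm inf}\le\frac{8k_0^2}{\delta}\,\frac{d\Lambda^2}{\tau}.
\]
This is Eq.~\eqref{eq:upper}. A single all-to-all layer satisfies the two inequalities in Eq.~\eqref{eq:design} with $\Lambda=1$, which gives the first column of Table~\ref{tab:summary}.

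\paragraph{Two dimensions.} Input line $j$ is a chain of neurons $p_{ij}$ in the cells $(i,j)$ with $1-j\le i\le d$. The first has feedforward value $\alpha u_j$, and each later one copies its predecessor. Output line $i$ has neurons $s_{ij}$ in the cells $(i,j)$ with $1\le j\le2d-i$. Their feedforward values are $s_{i,j-1}+\Wt_{ij}p_{ij}$, where $s_{i0}=0$ and the second term is absent for $j>d$. The network is layered, with $p_{ij}$ in layer $i+j$ and $s_{ij}$ in layer $i+j+1$.

Every line has at most $2d$ neurons. Hence $\langle\|\x^*\|^2|W\rangle\le2d\alpha^2(d+\|\Wt\|_F^2)$. Residuals on the output lines contribute at most $2d/\alpha^2$ to $\|RR^T\|$. For each of the $2d$ values of $i$, the columns of $R$ belonging to the neurons $p_{ij}$ form a submatrix of $\Wt/\alpha$ padded with zeros. Together they contribute at most $2d\|\Wt\|^2/\alpha^2$. Equation~\eqref{eq:design} therefore holds with $\Lambda=2d$. The forces between neighbouring cells are linear, with norm at most $\max_{ij}(1+\Wt_{ij}^2)^{1/2}\le2$ for large $d$.

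\paragraph{Three dimensions: the network.} Padding with zeros changes only constants, so assume $d=64^K$. The whole matrix is the block of level $K$. Divide each block of level $\ell+1$ into $64\times64$ blocks of level $\ell$. A block of level $\ell$ has $64^\ell$ rows and columns, and each row or column of the matrix meets $q_\ell=64^{K-\ell}$ such blocks.

Give each block one input wire per column and one output wire per row. A wire of level $\ell$ is a chain of $n_\ell$ neurons, each after the first copying its predecessor, where $n_K=1$ and $n_\ell=3\cdot16^{\ell+1}$ for $\ell<K$. The feedforward values on the input and output wires are to be
\begin{equation}
\alpha\,q_\ell^{-1/4}u_j
\qquad\text{and}\qquad
\alpha\,q_\ell^{1/4}\sum_{j\in\text{block}}\Wt_{ij}u_j .
\label{eq:amplitudes}
\end{equation}
To obtain them, let each input wire feed its $64$ children with weight $64^{-1/4}$, and let each output wire sum its $64$ children with the same weight. At level zero, connect the input wire to the output wire with the bounded weight $\sqrt d\,\Wt_{ij}$. Wires of one level have equal length, so the network is layered.

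By Eq.~\eqref{eq:amplitudes}, level $\ell$ contributes $\alpha^2n_\ell\sqrt{q_\ell}\,(d+\|\Wt\|_F^2)$ to $\langle\|\x^*\|^2|W\rangle$. A unit residual on one of its output wires changes one component of $\yh$ by $q_\ell^{-1/4}/\alpha$. A unit residual on one of its input wires acts as a change of $u_j$ by $q_\ell^{1/4}/\alpha$ within that block. The contribution of the level to $RR^T$ is thus
\[
\frac{n_\ell\sqrt{q_\ell}}{\alpha^2}\left(1+\sum_PP\Wt\Wt^TP\right),
\]
where $P$ runs over the projections onto the row groups of level $\ell$. The sum is block diagonal and has norm at most $\|\Wt\|^2$. Equation~\eqref{eq:design} follows with
\[
\Lambda=\sum_{\ell=0}^Kn_\ell\sqrt{q_\ell}\le48\sum_{\ell=0}^K16^\ell\,8^{K-\ell}<96\,d^{2/3}.
\]

\paragraph{Three dimensions: the layout.} Assign to each block of level $\ell$ a cube of side $16^\ell$, with the top cube at the origin. The $64^2=16^3$ children of a block occupy its subcubes, in any order.

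Label the rows of a level-$\ell$ block, and likewise its columns, by pairs $(k_1,k_2)$ of residues modulo $8^\ell$. Choose the subdivision so that the label within a child is the reduction modulo $8^{\ell-1}$. Put $k_3=k_1+k_2\bmod8^\ell$, so that any two of $k_1,k_2,k_3$ determine the label. For $\ell\ge1$, the \emph{port} of this label is the cell at position
\[
2^\ell(k_1,k_2,k_3)+2^{\ell-1}(1,1,1)
\]
relative to the corner of the cube. Its absolute coordinates are odd multiples of $2^{\ell-1}$. The port of a level-zero block is its single cell.

Route an input wire of level $\ell<K$ from its parent's port to its own port along three axis-parallel lines, changing the first, second and third coordinates in that order. Route an output wire in the same way, with the direction reversed. Such a route has fewer than $n_\ell-1$ steps. Lengthen it to exactly $n_\ell-1$ steps by at most three return excursions along the first line within the parent's cube, and at most one step that stays in the same cell. Place the neurons in order along the route. Each wire then visits any cell a bounded number of times.

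We check that only a bounded number of wires visit any cell. Fix $\ell$ and a parent cube. The first line of a route determines the parent's $k_2$ and $k_3$, and hence its label. The second determines $k_1\bmod8^\ell$ and $k_3$, leaving at most $8$ labels. The third determines $k_1$ and $k_2$ modulo $8^\ell$, leaving at most $64$. Each parent label has $128$ child wires, so a cell meets at most $73\cdot128$ wires of level $\ell$. For $\ell\ge1$, each of the three lines has a fixed coordinate that is an odd multiple of $2^\ell$ or of $2^{\ell-1}$. A cell has three coordinates, so it meets at most six such levels, in addition to levels $0$ and $K$. The number of neurons per cell is therefore bounded by an absolute constant.

All branching, summation and multiplication occur inside cells. Different cells interact only through unit springs between consecutive neurons of a wire. The coupling matrix between two neighbouring cells has at most two unit entries in each row and column, so Eq.~\eqref{eq:lattice} holds with $G=2$.

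\paragraph{Memory density.} In both constructions the setting of a cell is at most one rounded weight, so the entropy of $\theta_Q$ is $O(|Q|)$. Here and below the constants depend only on $\delta$. The initial state is a centred Gaussian with precision matrix $M$. Since the degrees and the weights between neurons are bounded, $\|M\|=O(1)$. Each entry of $A^{-1}$ is a sum over at most $d^2$ paths of bounded weight, so every variance is at most some $V=d^{O(1)}$.

Let $\partial Q$ be the outermost shell of cells in $Q$, and let it contain $n_\partial$ neurons. The matrix $M$ couples only equal or neighbouring cells. Given $\theta_Q$ and $\x_{\partial Q}(0)$, the rest of $\x_Q(0)$ is therefore independent of $W$. The Gaussian entropy bounds
\[
h(\x_{\partial Q}(0)\,|\,\theta_Q)\le\frac{n_\partial}{2}\ln(2\pi eV),
\qquad
h(\x_{\partial Q}(0)\,|\,W)\ge\frac{n_\partial}{2}\ln\frac{2\pi e}{\|M\|}
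\]
then give
\[
I\big(W;\theta_Q,\x_Q(0)\big)\le O(|Q|)+\frac{n_\partial}{2}\ln(V\|M\|)=O\big(|Q|+|\partial Q|\ln d\big).
\]
This is $O(|Q|)$ when the side of $Q$ is at least $\ln d$. Equation~\eqref{eq:memory} holds, and the proof of Theorem~\ref{thm:upper} is complete.

\end{document}
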